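# Domain Adaptation: Optimal Discrepancy Bounds for Regularization-Based Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the discrepancy between two distributions controls the output of a kernel-based regularization algorithm. Mansour, Mohri and Rostamizadeh (2009) bounded the pointwise difference of loss between the source-trained and target-trained hypotheses by $O(\sqrt{\mathrm{disc}/\lambda})$, and later refinements kept the square root. We prove a dimension-free bound of $O(\mathrm{disc}^{1-1/s}/\lambda)$ for losses with smoothness of order $s$. The dependence on the discrepancy is linear for kernel ridge regression and linear up to logarithms for logistic regression. For every $L_q$ loss, we find the worst-case rate jointly in the discrepancy and in $\lambda$, up to constants. For an arbitrary convex function of the residual, we show that the optimal exponent is $\max\{1/2,\,1-1/s\}$, where $s$ is its Hölder smoothness. We also show that the square root is necessary for support vector machines.

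## 1 Introduction

Classical learning guarantees require the training and test data to share one distribution. In *domain adaptation*, the labels come from a source domain and performance is measured on a different target domain. A basic question is how far the hypothesis learned on the source can be from the one that target labels would have produced.

Ben-David et al. (2007) analyzed adaptation in classification. Mansour, Mohri and Rostamizadeh (2009), henceforth MMR, treated general losses by means of the *discrepancy distance*. The guarantee on which their algorithms rest is their Theorem 11. It states that the hypotheses $h_Q$ and $h_P$ returned by a kernel-based regularization algorithm on the source and on the target satisfy
$$|L(h_P(x),y)-L(h_Q(x),y)|\le\kappa\sigma\sqrt{\mathrm{disc}(P,Q)/\lambda}.\tag{1}$$
Their Theorems 12 and 13 allow the labeling functions to differ, for the square loss.

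Cortes and Mohri (2011, 2014) extended (1) to different labeling functions for general losses. They obtained $\lambda\|h_P-h_Q\|^2\le \mathrm{disc}(P,Q)+\mu\eta_H$, where $\mu$ is a Lipschitz constant and $\eta_H$ measures the disagreement of the labels. Cortes, Mohri and Muñoz Medina (2019) proved bounds of the same form, with a finer discrepancy, for a hypothesis-dependent reweighting. Other finer discrepancies were proposed by Mohri and Muñoz Medina (2012), Kuroki et al. (2019) and Guo et al. (2026). These refinements reduce the quantity under the square root. To our knowledge, the exponent $1/2$ in this guarantee has not been improved, and its correct value has not been determined.

This paper determines that value. For a loss with smoothness of order $s>2$, we raise the exponent to $1-1/s$, with the same algorithm, the same discrepancy and no assumption on the distributions. We then prove a converse: for a convex function of the residual, any exponent $\alpha>1/2$ forces smoothness of every order below $1/(1-\alpha)$. For fixed $\lambda$ and discrepancy $\varepsilon\to0$, the rates are as follows.

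| Loss | Earlier bound | This paper |
|---|---|---|
| $L_q$, $q$ an even integer | $O(\sqrt\varepsilon)$ | $\Theta(\varepsilon)$ |
| $L_q$, any other $q>2$ | $O(\sqrt\varepsilon)$ | $\Theta(\varepsilon^{1-1/q})$ |
| logistic | $O(\sqrt\varepsilon)$ | $O(\varepsilon\log^2(1/\varepsilon))$ |
| hinge, and $L_q$ with $1\le q<2$ | $O(\sqrt\varepsilon)$ | $\Theta(\sqrt\varepsilon)$ |

Several of our tools are classical. It is well known that strongly convex objectives with close *gradients* have close minimizers (Bonnans & Shapiro, 2000; Steinwart & Christmann, 2008). Scaman et al. (2024) and Huang and Wang (2025) use distances between gradients to study changes of distribution. Our contribution is to find how well the discrepancy, which involves only *values* of the loss, controls gradients and minimizers. The upper bound is an interpolation argument of Landau–Kolmogorov type, and the same trade-off appears in derivative-free optimization (Polyak & Tsybakov, 1990). The lower bounds use moment matching, where the special role of even powers is familiar (Lepski et al., 1999).

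Section 2 fixes the set-up. Section 3 compares the discrepancy with a distance between gradients. Section 4 derives the learning guarantees, and Section 5 proves the matching lower bounds.

## 2 Preliminaries

### 2.1 Learning Set-Up

Let $X$ be the input space and $Y\subseteq\mathbb R$ the label set. The source and target distributions are $Q$ and $P$, with labeling functions $f_Q,f_P\colon X\to Y$. Both distributions have finite support. This covers empirical distributions and all their reweightings, including those produced by discrepancy minimization. The loss $L\colon\mathbb R^2\to\mathbb R_+$ is convex in its first argument, and $\mathcal L_P(h,g)=\mathbb E_{x\sim P}[L(h(x),g(x))]$.

Let $K$ be a positive definite symmetric kernel with $K(x,x)\le\kappa^2$, let $\Phi(x)=K(x,\cdot)$, and let $\|\cdot\|$ be the norm of its reproducing kernel Hilbert space. The hypothesis set is $H=\{h:\|h\|\le\Lambda\}$, so that $|h(x)|\le M:=\kappa\Lambda$. The loss is *$\sigma$-admissible* if $|L(h(x),y)-L(h'(x),y)|\le\sigma|h(x)-h'(x)|$ for all $h,h'\in H$, $x\in X$ and $y\in Y$.

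For $\lambda>0$, let $h_P$ minimize
$$F_P(h)=\mathcal L_P(h,f_P)+\lambda\|h\|^2$$
over $H$. Define $F_Q$ and $h_Q$ likewise, and write $\Delta h=h_P-h_Q$. By strong convexity,
$$\mathcal E_P(h):=F_P(h)-F_P(h_P)\ge\lambda\|h-h_P\|^2\qquad(h\in H),\tag{2}$$
and similarly for $Q$. An instance is *consistent* if $f_P$ and $f_Q$ agree with a single $f\in H$ on the supports of $P$ and $Q$. This is the setting of (1).

MMR state (1) with $H$ equal to the whole Hilbert space. Our upper bounds apply there by taking a ball containing $f$, $h_P$ and $h_Q$, which can only decrease the discrepancy. For $L_q$ losses a ball is needed in any case, since on the whole space the discrepancy is zero or infinite.

### 2.2 Smoothness of the Loss

**Definition 1.** Let $s>1$, $B\ge 0$ and $k=\lceil s\rceil-1$. The loss is *$(s,B)$-smooth* if, for each $y\in Y$, the function $\ell=L(\cdot,y)$ is $k$ times differentiable and
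$$\Big|\ell(b)-\sum_{j=0}^k\frac{\ell^{(j)}(a)}{j!}(b-a)^j\Big|\le B|b-a|^s\qquad(a,b\in[-M,M]).\tag{3}$$

The next lemma is proved in the Appendix.

**Lemma 2.**

(a) For $q\ge1$, the loss $L_q(a,y)=|a-y|^q$ satisfies (3) for all real $a,b$, with $s=q$ and $B=2$. If $q$ is an even integer, it is also $(q+1,0)$-smooth.

(b) The logistic loss $\log(1+e^{-ay})$, with $Y=\{-1,1\}$, is $(s,1)$-smooth for every integer $s\ge2$.

For non-integer $s>0$, let $C^s$ be the set of functions on $\mathbb R$ whose derivative of order $\lfloor s\rfloor$ exists and is locally Hölder with exponent $s-\lfloor s\rfloor$. Write $\Delta_t^ng(y)=\sum_{j=0}^n(-1)^{n-j}\binom nj g(y+jt)$. We use two results of approximation theory (DeVore & Lorentz, 1993, Chapters 2, 4 and 6).

**Fact A (Markov's inequality).** A polynomial $T$ of degree at most $k$ satisfies $\max_{[0,\tau]}|T'|\le(2k^2/\tau)\max_{[0,\tau]}|T|$.

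**Fact B (Smoothness from differences).** Let $g\colon\mathbb R\to\mathbb R$ be continuous and let $0<a<n$. Suppose that $\Delta_t^ng(y)=O(t^a)$ as $t\downarrow0$, uniformly for $y$ in each bounded interval. Then $g\in C^b$ for every non-integer $b\in(0,a)$.

## 3 Distances between Distributions

The discrepancy distance of MMR is
$$\mathrm{disc}(P,Q)=\sup_{h,h'\in H}|\mathcal L_P(h,h')-\mathcal L_Q(h,h')|.$$
We also use two quantities that depend on the labels.

**Definition 3.** Let $D(h)=\mathcal L_P(h,f_P)-\mathcal L_Q(h,f_Q)$. The *labeled discrepancy* $d$ and, for a differentiable loss, the *gradient distance* $G$ are
$$d=\tfrac12\sup_{h,h'\in H}|D(h)-D(h')|,\qquad G=\sup_{h\in H}\|\nabla D(h)\|.$$

Up to the factor $1/2$, $d$ is the variant used by Guo et al. (2026). It is at most $\sup_H|D|$, the $\mathcal Y$-discrepancy of Mohri and Muñoz Medina (2012). In particular,
$$d\le\mathrm{disc}(P,Q)\quad\text{for every consistent instance.}\tag{4}$$

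The mean value theorem gives $d\le\Lambda G$. The following theorem is a converse whose constants do not depend on the dimension or on the sample sizes.

**Theorem 4.** If $L$ is $(s,B)$-smooth and $k=\lceil s\rceil-1$, then
$$G\le\Psi(d):=6k^2\max\Big\{\frac d\Lambda,\ 2\kappa B^{1/s}d^{\,1-1/s}\Big\}.$$

*Proof.* Choose a constant $c$ with $|D-c|\le d$ on $H$. Fix $h,u\in H$ and $r\in(0,2M]$, and set
$$\psi(t)=D(h+t(u-h))-c,\qquad t\in[0,1].$$
Since $H$ is convex, $|\psi|\le d$. Let $T$ be the Taylor polynomial of $\psi$ of degree $k$ at $0$. At each point $x$, apply (3) with $a=h(x)$ and $b=h(x)+t(u(x)-h(x))$. Averaging under $P$ and under $Q$ gives $|\psi(t)-T(t)|\le2B(2Mt)^s$.

Thus $|T|\le d+2Br^s$ on $[0,r/(2M)]$, and Fact A gives
$$|\langle\nabla D(h),u-h\rangle|=|T'(0)|\le\frac{4Mk^2}{r}(d+2Br^s).$$
For a unit vector $v$, apply this with $u=\Lambda v$ and with $u=-\Lambda v$. The two inner products differ by $2\Lambda\langle\nabla D(h),v\rangle$, so
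$$\|\nabla D(h)\|\le\frac{4\kappa k^2}{r}(d+2Br^s).$$
If $d=0$, let $r\to0$. Otherwise take $r=\min\{2M,(d/B)^{1/s}\}$, with $r=2M$ when $B=0$. Then $Br^s\le d$, and the right-hand side is at most $12\kappa k^2d/r=\Psi(d)$. ∎

## 4 Domain Adaptation: Generalization Bounds

We first bound the target performance of an arbitrary hypothesis, and then compare $h_Q$ with $h_P$ pointwise.

### 4.1 Generalization bounds

For symmetric losses obeying the triangle inequality, Theorem 8 of MMR bounds $\mathcal L_P(h,f_P)$ by
$$\mathcal L_P(h_P^*,f_P)+\mathcal L_Q(h,h_Q^*)+\min\{\mathcal L_Q(h_Q^*,h_P^*),\mathcal L_P(h_Q^*,h_P^*)\}+\mathrm{disc}(P,Q),$$
where $h_P^*$ and $h_Q^*$ are the best hypotheses in the class. No smaller function of these four terms is a valid bound. Indeed, take the absolute loss, the class $\{x\mapsto wx:0\le w\le1\}$ and any $a,b,c,\varepsilon>0$. Let $Q$ be concentrated at $b+c$ with label $c$, and $P$ at $b+c+\varepsilon$ with label $-a$. For $h(x)=x$, the four terms are $a,b,c,\varepsilon$, and the target loss equals their sum.

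For regularized objectives with a smooth loss, the cost of adaptation can be of smaller order than the discrepancy.

**Theorem 5.** If $L$ is $(s,B)$-smooth, then for every $h\in H$,
$$\Big|\sqrt{\mathcal E_P(h)}-\sqrt{\mathcal E_Q(h)}\Big|\le\frac{G}{2\sqrt\lambda}\le\frac{\Psi(d)}{2\sqrt\lambda}.$$

*Proof.* The function $D=F_P-F_Q$ is $G$-Lipschitz on $H$. Using (2) twice,
$$\begin{aligned}
\mathcal E_P(h)&=\mathcal E_Q(h)-\mathcal E_Q(h_P)+D(h)-D(h_P)\\
&\le\mathcal E_Q(h)-\lambda\|\Delta h\|^2+G\|h-h_Q\|+G\|\Delta h\|\\
&\le\mathcal E_Q(h)+G\sqrt{\mathcal E_Q(h)/\lambda}+\frac{G^2}{4\lambda}
=\Big(\sqrt{\mathcal E_Q(h)}+\frac G{2\sqrt\lambda}\Big)^2.
\end{aligned}$$
Exchange $P$ and $Q$, and apply Theorem 4. ∎

Up to constants, the first inequality appears in Huang and Wang (2025). Combined with Theorem 4, it gives $\mathcal E_P(h_Q)=O(d^{\,2-2/s}/\lambda)$ for small $d$, whereas the usual additive argument gives $\mathcal E_P(h_Q)\le2d$.

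### 4.2 Guarantees for regularization-based algorithms

The following is our main upper bound.

**Theorem 6.** Let $L$ be $(s,B)$-smooth and $k=\lceil s\rceil-1$. For arbitrary labeling functions,
$$\|h_P-h_Q\|\le\min\left\{\sqrt{\frac d\lambda},\ \ \frac{3k^2}{\lambda}\max\Big\{\frac d\Lambda,\ 2\kappa B^{1/s}d^{\,1-1/s}\Big\}\right\}.$$
If $L$ is $\sigma$-admissible, then $|L(h_P(x),y)-L(h_Q(x),y)|$ is at most $\kappa\sigma$ times this quantity, for all $x\in X$ and $y\in Y$. For a consistent instance, $d$ may be replaced by $\mathrm{disc}(P,Q)$.

*Proof.* Adding the bounds (2) for $\mathcal E_P(h_Q)$ and $\mathcal E_Q(h_P)$ gives
$$2\lambda\|\Delta h\|^2\le D(h_Q)-D(h_P).\tag{5}$$
The right-hand side is at most $2d$. This is the argument of MMR, and it needs no smoothness. The right-hand side is also at most $G\|\Delta h\|$, so
$$\|\Delta h\|\le G/(2\lambda),\tag{6}$$
and Theorem 4 applies. The pointwise bound follows from $|\Delta h(x)|\le\kappa\|\Delta h\|$, and the last statement from (4). ∎

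**Corollary 7.**

(i) For $L_q$ with $q>2$ and $d\le1$, $\ \|\Delta h\|\le3q^2\max\{1/\Lambda,4\kappa\}\,d^{\,1-1/q}/\lambda$.

(ii) For $L_q$ with $q$ an even integer, $\ \|\Delta h\|\le3q^2d/(\Lambda\lambda)$.

(iii) For the logistic loss and $0<d\le e^{-2}$, $\ \|\Delta h\|\le3\max\{1/\Lambda,2e\kappa\}\,d\log^2(1/d)/\lambda$.

*Proof.* Combine Theorem 6 with Lemma 2. In (iii), take $s=\lceil\log(1/d)\rceil$, so that $k\le\log(1/d)$ and $d^{-1/s}\le e$. ∎

When the labeling functions differ, $d$ cannot be bounded using unlabeled data alone. The next result separates the effect of the labels from that of the distributions.

**Theorem 8.** Assume that $[-M,M]\subseteq Y$, that $L$ is $(s,B)$-smooth, and that $y\mapsto\partial_aL(a,y)$ is $\beta$-Lipschitz on $Y$ whenever $|a|\le M$. For $g\in H$, let
$$d_g=\sup_{h\in H}|\mathcal L_P(h,g)-\mathcal L_Q(h,g)|,\qquad\eta_g=\mathbb E_P|f_P-g|+\mathbb E_Q|f_Q-g|.$$
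Then, for every $g\in H$,
$$\|\Delta h\|\le\frac{\Psi(d_g)+\beta\kappa\eta_g}{2\lambda}.$$

*Proof.* Let $D_g(h)=\mathcal L_P(h,g)-\mathcal L_Q(h,g)$. Theorem 4, with both labeling functions equal to $g$, gives $\|\nabla D_g\|\le\Psi(d_g)$ on $H$. Since $\nabla_h\mathcal L_P(h,g)=\mathbb E_P[\partial_aL(h(x),g(x))\Phi(x)]$, we also have $\|\nabla D-\nabla D_g\|\le\beta\kappa\eta_g$. Conclude by (6). ∎

The hypotheses hold for $L_q$ with $q\ge2$ and bounded labels. The term $\eta_H$ of Cortes and Mohri (2014) is the minimum over $g$ of $\eta_g$, with expectations replaced by maxima over the supports. For the minimizing $g$, we have $\eta_g\le\eta_H$. Moreover, $d_g$ is at most the local discrepancy of Cortes et al. (2019), which is at most $\mathrm{disc}(P,Q)$. For fixed $\lambda$, Theorem 8 thus replaces $O(\sqrt{\mathrm{disc}+\eta_H})$ by $O(\mathrm{disc}^{1-1/s}+\eta_H)$, and likewise for the local discrepancy.

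For the square loss, standard covariance-operator computations (as in Smale & Zhou, 2007) give better constants. Following Cortes and Mohri (2014), let
$$\delta=\inf_{g\in H}\big\|\mathbb E_P[(g-f_P)\Phi]-\mathbb E_Q[(g-f_Q)\Phi]\big\|.$$

**Proposition 9.** For the square loss, with $\varepsilon=\mathrm{disc}(P,Q)$,
$$\|\Delta h\|\le\frac1\lambda\Big(\frac{\varepsilon}{2\Lambda}+\delta\Big).$$
For a consistent instance, $\|\Delta h\|\le\Lambda\varepsilon/(\varepsilon+4\Lambda^2\lambda)$.

*Proof.* Let $C_P=\mathbb E_P[\Phi\otimes\Phi]$ and $b=\|C_P-C_Q\|_{\rm op}$. Since $h-h'$ ranges over the ball of radius $2\Lambda$, $\varepsilon=4\Lambda^2b$. For $g,h\in H$,
$$\tfrac12\nabla D(h)=(C_P-C_Q)(h-g)+\mathbb E_P[(g-f_P)\Phi]-\mathbb E_Q[(g-f_Q)\Phi].$$
Hence $G\le4\Lambda b+2\delta$, and (6) gives the first claim.

In the consistent case, $h_P=f-\lambda(C_P+\lambda)^{-1}f$, since this unconstrained minimizer has norm at most $\|f\|$. From $C_P\preceq C_Q+b$ and $C_Q\succeq0$ we get
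$$(C_Q+\lambda)^{-1}-(C_P+\lambda)^{-1}\preceq(C_Q+\lambda)^{-1}-(C_Q+b+\lambda)^{-1}\preceq\frac b{\lambda(\lambda+b)}.$$
The same holds with $P$ and $Q$ exchanged, so $\|\Delta h\|\le\Lambda b/(\lambda+b)$. ∎

Theorems 12 and 13 of MMR, and their refinement by Cortes and Mohri, bound $\|\Delta h\|$ by the positive root $x_0$ of $\lambda x^2=\varepsilon+\delta'x$, for some $\delta'\ge\delta$. That bound is informative only if $x_0<2\Lambda$, and then $\lambda x_0=\varepsilon/x_0+\delta'\ge\varepsilon/(2\Lambda)+\delta$. Proposition 9 is therefore at least as strong whenever the earlier bounds are informative.

## 5 Lower Bounds

Unless stated otherwise, our examples use the linear kernel on the disc of radius $\kappa$ in $\mathbb R^2$, and hypotheses are identified with vectors. We write $\mathbf 1_x$ for the unit mass at $x$.

### 5.1 Classification, Hinge Loss

**Proposition 10.** Let $L(a,y)=\max\{0,1-ay\}$, $\kappa=5$, $\Lambda=1$ and $\lambda=2$. For each $p\in(0,1/5]$, there is a consistent instance with $\mathrm{disc}(P,Q)\le50p^2$ and $\|\Delta h\|=p/\sqrt{10}$.

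*Proof.* Take $x_0=(1,1)$, $x_1=(1,3)$, $x_2=(1,\,3+\frac{4p}{1-p})$ and $f=(1,0)$, so that all three labels equal $1$. Let
$$Q=(1-p)\mathbf 1_{x_0}+p\mathbf 1_{x_1},\qquad P=(1-p)\mathbf 1_{x_0}+p\mathbf 1_{x_2}.$$
For $h,h'\in H$, the map $x\mapsto h(x)h'(x)$ is $10$-Lipschitz on the disc. Hence $\mathrm{disc}(P,Q)\le10p\|x_1-x_2\|\le50p^2$.

By the subgradient condition, a vector $h\in H$ with $h\cdot x_0<1$ and $h\cdot x_i=1$ is optimal for the distribution supported on $\{x_0,x_i\}$ if $4h=(1-p)x_0+p\xi x_i$ for some $\xi\in[0,1]$. These conditions hold for $h_P=(1-p)x_0/4$ with $\xi=0$, and for $h_Q=h_P+px_1/10$ with $\xi=2/5$. ∎

### 5.2 Regression, $L_q$ Loss

From here on, $L(y,y)=0$. In a consistent instance, the unconstrained minimizer $h$ of $F_P$ then satisfies $\lambda\|h\|^2\le F_P(f)=\lambda\|f\|^2$. It therefore equals $h_P$, and we may use unconstrained optimality conditions. Define
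$$\rho_q(\varepsilon,\lambda)=\begin{cases}\min\{1,\ \varepsilon/\lambda\}&\text{if $q$ is an even integer,}\\[2pt] \min\{1,\ \sqrt{\varepsilon/\lambda},\ \varepsilon^{1-1/q}/\lambda\}&\text{otherwise.}\end{cases}$$

**Theorem 11.** Let $L=L_q$ with $q\ge1$, and let $\kappa=\Lambda=1$. There are constants $c_q,C_q>0$ such that the following hold for all $\varepsilon\in(0,1]$ and $\lambda>0$, with $\rho=\rho_q(\varepsilon,\lambda)$.

(a) Every instance with $d\le\varepsilon$ satisfies $\|\Delta h\|\le C_q\rho$. This includes every consistent instance with $\mathrm{disc}(P,Q)\le\varepsilon$.

(b) Some consistent instance with $\mathrm{disc}(P,Q)\le\varepsilon$ satisfies
$$\sup_{x\in X,\,|y|\le1}|L(h_P(x),y)-L(h_Q(x),y)|\ge\|\Delta h\|\ge c_q\rho.$$

(c) For every algorithm, possibly randomized, that receives $(Q,f_Q,P)$ and returns a hypothesis $\hat h$, some instance with $d\le\varepsilon$ satisfies $\mathbb E\|\hat h-h_P\|\ge c_q\rho/2$.

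*Proof.* **(a)** We always have $\|\Delta h\|\le\min\{2,\sqrt{\varepsilon/\lambda}\}$, by (5). For $q>1$, the remaining bound follows from Theorem 6 and Lemma 2. For $q=1$, $D$ is $2$-Lipschitz, so (5) gives $\|\Delta h\|\le1/\lambda$.

**(b)** For the first inequality, let $x=\Delta h/\|\Delta h\|$. Take $y=-1$ if $h_P(x)\ge0$ and $y=1$ otherwise. The two absolute residuals $A\ge A'$ satisfy $A\ge1$ and $A-A'=\|\Delta h\|$. Thus $A^q-A'^q\ge A^{q-1}(A-A')\ge\|\Delta h\|$. We now construct the instance.

*Even $q$.* Let $f=(1,0)$, $p=2^{-q}\varepsilon$, $Q=\mathbf 1_0$ and $P=(1-p)\mathbf 1_0+p\mathbf 1_{(1,0)}$. Then $\mathrm{disc}(P,Q)=\varepsilon$ and $h_Q=0$. Also $h_P=(w,0)$, where $2\lambda w=pq(1-w)^{q-1}$. Hence $w\ge\min\{1/2,\,q4^{-q}\varepsilon/\lambda\}$.

*Other $q$.* Let $k=\lceil q\rceil-1$ and $\omega(z)=\operatorname{sgn}(z)|z|^{q-1}$. Since $q$ is not an even integer, $\omega$ is not a polynomial on $[-1,1]\setminus\{0\}$. Some $k+2$ distinct nodes in this set therefore give a nonzero divided difference of $\omega$. That divided difference annihilates polynomials of degree at most $k$. Normalizing its positive and negative parts gives probability measures $\nu_+$ and $\nu_-$ on the nodes, depending only on $q$, with equal moments up to order $k$ and with
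$$a:=|\mathbb E_{\nu_+}\omega-\mathbb E_{\nu_-}\omega|>0.$$

Let $p,t\in(0,1]$ and $f=(0,-1)$. Both $P$ and $Q$ put mass $1-p$ at the origin. They put the remaining mass on the points $\frac12(1,tz)$, with $z\sim\nu_+$ for $P$ and $z\sim\nu_-$ for $Q$.

For $\|u\|\le2$, expand $|u_1/2+tzu_2/2|^q$ to order $k$ about $u_1/2$. The polynomial part has the same mean under $\nu_+$ and $\nu_-$, and the remainder is at most $2t^q$ by Lemma 2. Hence
$$\mathrm{disc}(P,Q)\le4pt^q.\tag{7}$$

Write $h=f+(tv,w)$ and $\theta=2^{-q}pt^{q-2}/\lambda$. After division by $\lambda t^2$, the two objectives are
$$J_\pm(v,w)=\theta\,\mathbb E_{\nu_\pm}|v+zw|^q+v^2+(w-1)^2/t^2.$$
Since $J_\pm(0,1)\le\theta$, their minimizers satisfy $|v_\pm|\le\sqrt\theta$ and $|w_\pm-1|\le\sqrt\theta$. The nodes are nonzero, so by continuity there is $\theta_0\in(0,1]$, depending only on $q$, with the following property. If $\theta\le\theta_0$, then $v_\pm+zw_\pm\ne0$ and $|\omega(v_\pm+zw_\pm)-\omega(z)|\le a/4$ at every node $z$.

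Stationarity in $v$ then reads $2v_\pm=-\theta q\,\mathbb E_{\nu_\pm}\omega(v_\pm+zw_\pm)$, and consequently
$$\|\Delta h\|\ge t|v_+-v_-|\ge qa\,t\theta/4.\tag{8}$$

Now choose
$$c=\min\{1/4,\theta_0\},\qquad t=\max\{\rho,\varepsilon^{1/q}\},\qquad p=c\lambda\rho\,t^{1-q}.$$
Then $t\le1$, and $p\le1$ because $\lambda\rho\le\varepsilon^{1-1/q}\le t^{q-1}$. Next,
$$4pt^q=4c\max\{\lambda\rho^2,\lambda\rho\varepsilon^{1/q}\}\le\varepsilon.$$
Finally, $\theta=2^{-q}c\rho/t\le\theta_0$, so (8) gives $\|\Delta h\|\ge2^{-q-2}qac\,\rho$.

**(c)** By the triangle inequality, it suffices to find two instances with $d\le\varepsilon$ that share $(Q,f_Q,P)$ and whose hypotheses $h_P$ are $c_q\rho$ apart.

For even $q$, use the distribution $P$ of part (b) for both domains, and let $f_Q=0$. Let $f_P$ be either $0$ or the linear function $(1,0)$. Then $|D|\le2^qp=\varepsilon$, and the two minimizers are those computed above.

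For other $q$, let $X=\{o\}\cup(\operatorname{supp}\nu_+\times\operatorname{supp}\nu_-)$. Use a scalar feature $\Phi$ equal to $0$ at $o$ and to $1/2$ elsewhere. With $p$ and $t$ as above, set
$$P=Q=(1-p)\mathbf 1_o+p\,\nu_+\otimes\nu_-,\qquad f_\pm(z_+,z_-)=-tz_\pm/2,\qquad f_\pm(o)=0.$$
Let $f_Q=f_-$ and $f_P\in\{f_-,f_+\}$. The expansion used for (7) gives $|D|\le4pt^q\le\varepsilon$. At $h=tv\Phi$, the two target objectives equal $\lambda t^2J_\pm(v,1)$. Their unconstrained minimizers satisfy $|v_\pm|\le\sqrt\theta\le1$ and so lie in $H$. The proof of (8) applies with $w_\pm=1$. ∎

By part (c), no adaptation algorithm can approximate $h_P$ at a better worst-case rate in $d$. For $q=2$, the example in part (b) has $w=\varepsilon/(\varepsilon+4\lambda)$, so the second bound of Proposition 9 is attained exactly.

### 5.3 Regression, Arbitrary Convex Loss

Let $L(a,y)=\varphi(a-y)$, where $\varphi\colon\mathbb R\to\mathbb R_+$ is convex, $\varphi(0)=0$ and $\varphi\not\equiv0$. Its *smoothness index* is
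$$s(\varphi)=\sup\{s:\varphi\in C^s\}\in[1,\infty].$$
Call an exponent $\alpha>0$ *valid* if, for all $\kappa,\Lambda,\lambda>0$, there is a constant $C$ such that every consistent instance with these parameters satisfies $\|\Delta h\|\le C\,\mathrm{disc}(P,Q)^\alpha$. For fixed parameters the discrepancy is bounded, so any positive exponent below a valid one is valid.

**Theorem 12.** The supremum of the valid exponents is
$$\max\Big\{\frac12,\ 1-\frac1{s(\varphi)}\Big\}.$$

*Proof.* The exponent $1/2$ is valid by (4) and (5). If $\varphi\in C^s$ with $s>1$, then $L$ is $(s,B)$-smooth for labels in $[-M,M]$, with $B$ depending on $M$. So $1-1/s$ is valid by Theorem 6.

For the converse, let $\alpha>1/2$ be valid. We use the stability of the algorithm to deduce smoothness of $\varphi$. Below, $\varphi'$ denotes the right derivative.

*A family of instances.* Fix $A>0$, and set
$$\kappa=2,\qquad\lambda=1/2,\qquad\Lambda=A+1+2\sup_{[-A,A+1]}|\varphi'|.$$
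Let $y\in[-A,A]$, let $p\in(0,1]$, and let $\nu_\pm$ be finitely supported probability measures on $[0,1]$. Both $P$ and $Q$ put mass $1-p$ at the origin. They put the remaining mass on the points $x_z=(1,z)$, with $z\sim\nu_+$ for $P$ and $z\sim\nu_-$ for $Q$. Define
$$g=-p\,\mathbb E_{\nu_-}[\varphi'(y+z)x_z],\qquad f=g-(y,1).$$
Then $\|f\|\le\Lambda$. The residual of $g$ at $x_z$ is $y+z$, so $0\in\partial F_Q(g)$ and $h_Q=g$.

The optimality of $h_P$ gives subgradients $\xi_z\in\partial\varphi(y+z+\Delta h\cdot x_z)$ with $h_P=-p\,\mathbb E_{\nu_+}[\xi_zx_z]$. Put $r=\|\Delta h\|\le2\Lambda$. Comparing the first coordinates of $h_P$ and $h_Q$,
$$\big|\mathbb E_{\nu_+}\xi_z-\mathbb E_{\nu_-}\varphi'(y+z)\big|\le r/p,\qquad\text{and also}\qquad|\Delta h\cdot x_z|\le2r.\tag{9}$$
In the two steps below, $t$ is small and the constants $C$ do not depend on $y\in[-A,A]$ or on $t$.

*Step 1: $s(\varphi)>1$ and $\alpha\le1$.* Take $\nu_-=\mathbf 1_0$, $\nu_+=\mathbf 1_t$ and $p=t$. Since $\varphi$ is locally Lipschitz, $\mathrm{disc}(P,Q)\le Ct^2$, and so $r\le Ct^{2\alpha}$. For small $t$ this gives $2r<t/2$. By monotonicity of the subdifferential, $\xi_t\ge\varphi'(y+t/2)$. Then (9) yields
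$$0\le\varphi'(y+t/2)-\varphi'(y)\le Ct^{2\alpha-1}.$$
Since $A$ is arbitrary, $\varphi'$ is locally Hölder with exponent $2\alpha-1>0$. Thus $\varphi$ is continuously differentiable and $s(\varphi)>1$. If $\alpha>1$, then $\varphi'$ is constant, which forces $\varphi\equiv0$. Hence $\alpha\le1$, and this settles the case $s(\varphi)=\infty$.

*Step 2: raising the smoothness.* Suppose that $s(\varphi)<\infty$ and, for a contradiction, that $\alpha>1-1/s(\varphi)$. Decreasing $\alpha$ slightly, we may assume $\alpha<1$. Then
$$1<s(\varphi)<1/(1-\alpha).$$
Fix an integer $n>1/(1-\alpha)$ and a non-integer $s\in(1,s(\varphi))$, and let $\gamma=\min\{s-1,1\}$. For $t\le1/n$, take $p=t^{1-\gamma}$ and let $\nu_\pm$ be the positive and negative parts of
$$2^{1-n}\sum_{j=0}^n(-1)^{n-j}\binom nj\mathbf 1_{jt}.$$
This signed measure annihilates polynomials of degree below $n$. For $\|u\|\le2\Lambda$, expand $\varphi(u_1+zu_2)$ about $u_1$ to order $\lfloor s\rfloor<n$. Since $\varphi\in C^s$,
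$$\mathrm{disc}(P,Q)\le Cpt^s=Ct^{\max\{s,2\}},\qquad\text{so}\qquad r\le Ct^{\alpha\max\{s,2\}}\le Ct.$$

The derivative $\varphi'$ is locally $\gamma$-Hölder, so $|\xi_z-\varphi'(y+z)|\le Cr^\gamma$. Also $r/p=r^\gamma(r/t)^{1-\gamma}\le Cr^\gamma$. Substituting in (9),
$$|\Delta_t^n\varphi'(y)|\le Cr^\gamma\le Ct^{\alpha\gamma\max\{s,2\}}.$$
The last exponent is less than $n$, and $A$ is arbitrary. Fact B applied to $\varphi'$ gives
$$s(\varphi)\ge S(s):=1+\alpha\min\{s-1,1\}\max\{s,2\}.$$
Letting $s\uparrow s(\varphi)$ gives $s(\varphi)\ge S(s(\varphi))$. However,
$$S(s)-s=\begin{cases}(2\alpha-1)(s-1)>0&\text{if }1<s\le2,\\ 1-(1-\alpha)s>0&\text{if }2\le s<1/(1-\alpha).\end{cases}$$
This contradiction completes the proof. ∎

An exponent above $1/2$ is thus available exactly when $s(\varphi)>2$. For example, $1/2$ is optimal for the pinball loss and for the insensitive loss of support vector regression, which have index $1$. It is also optimal for the Huber loss, which has index $2$, so a Lipschitz derivative is not enough.

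## 6 Conclusion

The dependence of a regularized solution on the discrepancy is governed by the smoothness of the loss. We improved the square-root guarantee for all losses with smoothness of order greater than two. We also showed that the resulting exponent is optimal for every convex function of the residual. The upper bounds hold for every reweighting of the source sample, so they strengthen the guarantees of existing discrepancy minimization algorithms without changing those algorithms. We have not determined the correct power of the logarithm for the logistic loss.

## Appendix: Proof of Lemma 2

(a) Let $k=\lceil q\rceil-1$ and $\gamma=q-k\in(0,1]$. The $k$th derivative of $|z|^q$ is $c\operatorname{sgn}(z)^k|z|^\gamma$, where $c=(\gamma+1)\cdots(\gamma+k)$. It is $\gamma$-Hölder on $\mathbb R$ with constant at most $2c$. Integrating this estimate $k$ times bounds the Taylor remainder by $2|b-a|^q$. For even $q$, the loss is a polynomial of degree $q$, so its remainder of order $q$ vanishes.

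(b) By symmetry, it suffices to treat $\ell(a)=\log(1+e^{-a})$. In the strip $|\operatorname{Im}z|\le\pi/2$ we have $\operatorname{Re}e^z\ge0$. So $\ell'(z)=-1/(1+e^z)$ is analytic there, with modulus at most $1$. Cauchy's estimate on discs of radius $1$ gives $|\ell^{(s)}|\le(s-1)!$ on $\mathbb R$. The remainder of order $s-1$ is therefore at most $|b-a|^s/s$. ∎
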